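\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\col}{{\rm col}}

\begin{document}

\title{Order Bounds for Extended Adaptive Observers of Linear Systems with Overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states an adaptive observer needs to recover, under finite excitation, the physical state, the disturbance and the $n_\theta\le n$ physical parameters of a single-input single-output plant of order $n$ with a known exosystem of order $n_\delta$. A plant with a polynomial parametrization of high degree is constructed for which every observer with continuous dynamics needs at least $4n+2n_\delta+n_\theta-4$ states, in continuous or discrete time. In discrete time, a time-varying observer with $4n+2n_\delta+5n_\theta$ states exists for every smooth, regularly identifiable, compact family of minimal plants with an observable disturbance. For one parameter this gives the worst-case discrete-time order up to an additive constant, and the coefficient of $n$ is twice that of an affine parametrization. In continuous time the upper bound proved is $8n+2n_\delta$.
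\end{abstract}

\section{Introduction}
The adaptive observers of \emph{Carroll} and \emph{Lindorff} \cite{carroll}, \emph{L\"uders} and \emph{Narendra} \cite{luders} and \emph{Kreisselmeier} \cite{kreis} identify a plant of order $n$ if it is excited persistently. Under a persistent condition of another kind, \emph{Afri et al.} \cite{afri} obtained a nonlinear Luenberger observer whose order is linear in $n$. Finite excitation is enough for the more recent designs \cite{gpebo,katiyar}, which extend the regressor and treat the initial conditions as extra parameters.

\emph{Glushchenko} and \emph{Lastochkin} \cite{source} considered overparametrized plants, in which the $2n$ coefficients of the transfer function depend on $n_\theta\le n$ physical parameters. Their observer recovers the physical state and an exosystem disturbance under finite excitation; see \cite{gl2,gl3} for its further development. It identifies all $2n$ coefficients first and has more than $4n^2$ states even if $n_\theta=1$. It is natural to ask how small the observer can become if the parametrization is fully exploited. Filters with $2(n+n_\delta)$ states give the output errors of all candidate plants at once, as in the state sharing of \emph{Morse} \cite{morse}. One could therefore expect the order $2(n+n_\delta)+O(n_\theta)$.

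This expectation is false: a single parameter can require $4n+2n_\delta-3$ states (Theorem 1). In discrete time, under Assumptions 1--3 below, no parametrization requires more than $4n+2n_\delta+5n_\theta$ (Theorem 2). For continuous time we prove only the weaker upper bound $8n+2n_\delta$ (Proposition 1).

The closest lower bounds that we found in the literature are those of \emph{Jenkinson Alvarez} \cite{alvarez}. They concern the continuous memory of learners that reproduce an exact regression optimum for freely chosen regressors, and use invariance of domain. Here the regressor is generated by the plant, and the set of records to be remembered has dimension only $2n+2n_\delta+O(n_\theta)$. The additional $2n$ comes from the branching of this set, by the mechanism of the van Kampen--Flores theorem \cite{matousek}. The upper bound uses generic projections, as in \cite{sauer,sontag}.

Time runs over $[0,\infty)$ with $s=d/dt$, or over $\{0,1,\dots\}$ with $s$ the forward shift. Unless a case is named, statements refer to both. Two definitions are needed.

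{\bf Definition 1.} \emph{An observer of order $N$ is a system}
\begin{equation}\label{obs}
sz=f(t,z,u,y),\quad z(0)=z_0\in\R^N,
\end{equation}
\emph{with a fixed $z_0$, whose estimates are arbitrary functions of $(t,z,u,y)$. The mapping $f$ is continuous. In continuous time it is also locally Lipschitz in $z$, and the solution exists for all $t$ along every bounded trajectory of the plant.}

{\bf Definition 2.} \emph{We write $\varphi\in{\rm FE}$ over $[t_r;t_e]$ with level $\alpha>0$ if}
\begin{equation}\label{fe}
\int_{t_r}^{t_e}\varphi(\tau)\varphi\T(\tau)\,d\tau\ge\alpha I,
\end{equation}
\emph{with a sum in place of the integral in discrete time.}

\section{Problem Statement}
The plant and the exosystem are
\begin{equation}\label{plant}
\begin{gathered}
sx=A(\theta)x+B(\theta)u+G(\theta)x_\delta,\quad y=C\T x,\\
sx_\delta={\cal A}_\delta x_\delta,\quad \delta=h_\delta\T x_\delta,
\end{gathered}
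\end{equation}
where $x\in\R^n$, $x_\delta\in\R^{n_\delta}$, and $\theta$ lies in a compact set $D_\theta\subset\R^{n_\theta}$. The continuous mappings $A,B,G$ and the constants $C,{\cal A}_\delta,h_\delta$ are known, while $\theta$ and the initial state are not. The plant of \cite{source} has $G=Dh_\delta\T$. Its sampled version with a zero-order hold also has the form \eqref{plant}.

Put $x_e=\col\{x,x_\delta\}$, $n_e=n+n_\delta$, and write \eqref{plant} as $sx_e=A_ex_e+B_eu$, $y=C_e\T x_e$. Only the \emph{record} $h=\col\{u,y\}\in\R^2$ is measured. Inputs are piecewise continuous, and a trajectory is called bounded if $u$ and $x_e$ are bounded. Let
\begin{gather*}
p(s)=\det(sI-{\cal A}_\delta),\quad a(s)=\det(sI-A),\\
b(s)=C\T{\rm adj}(sI-A)B,
\end{gather*}
and collect the coefficients of $a,b$ in $\eta(\theta)=\col\{a_0,\dots,a_{n-1},b_0,\dots,b_{n-1}\}$.

{\bf Assumption 1.} \emph{The pair $(h_\delta\T,{\cal A}_\delta)$ is observable and all solutions of the exosystem are bounded. In discrete time ${\cal A}_\delta$ is nonsingular.}

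{\bf Assumption 2.} \emph{For all $\theta\in D_\theta$ the pair $(C_e\T,A_e)$ is observable and $a,b$ are coprime.}

{\bf Assumption 3.} \emph{The mapping $\eta$ is $C^2$ near $D_\theta$. On $D_\theta$ it is injective and its Jacobian has rank $n_\theta$.}

Assumption 3 takes the place of condition (15) and Hypothesis 1 of \cite{source}. Every record satisfies
\begin{equation}\label{io}
p(s)\bigl(a(s)y-b(s)u\bigr)=0,
\end{equation}
with derivatives understood as distributions. Conversely, every solution of \eqref{io}, assumed smooth in continuous time, is a record. Indeed, for a given $u$ both the solutions $y$ and the plant outputs form affine spaces of dimension $n_e$. By observability, $x_e$ is then a linear combination of $s^ih$, $i<n_e$, with coefficients continuous in $\theta$.

In discrete time \eqref{io} is the regression $s^np(s)y=\varphi\T\eta$ with
\begin{equation}\label{phid}
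\varphi=p(s)\,\col\{-y,\dots,-s^{n-1}y,u,\dots,s^{n-1}u\}.
\end{equation}
In continuous time let $\Lambda=(s+1)^n$, and let $\Lambda(s)v=y$, $\Lambda(s)w=u$ with zero initial conditions. Let the entries of $\chi(t)\in\R^{n_e}$ be a basis of $\ker p(s)\Lambda(s)$. Then $a(s)v-b(s)w=\chi\T c$ for a constant $c$, that is, $v^{(n)}=\varphi\T\col\{\eta,c\}$ with
\begin{equation}\label{phic}
\varphi=\col\{-v,\dots,-v^{(n-1)},w,\dots,w^{(n-1)},\chi\}.
\end{equation}

Fix $t_r\ge0$. In both cases $\varphi\in{\rm FE}$ over some $[t_r;t_e]$ if and only if the entries of $\varphi$ are linearly independent on $[t_r,\infty)$. Equivalently, no nonzero pair $\tilde a,\tilde b$ of degrees below $n$ satisfies
\begin{equation}\label{rel}
p(s)\bigl(\tilde a(s)y-\tilde b(s)u\bigr)=0
\end{equation}
from $t_r$ on. For any such pair, coprimeness gives
\begin{equation}\label{cop}
a\tilde b-\tilde ab\ne0.
\end{equation}

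{\bf Goal.} Find the least order of an observer that ensures
\begin{equation}\label{goal}
\lim_{t\to\infty}\|\hat\theta-\theta\|=0,\quad \lim_{t\to\infty}\|\hat x_e-x_e\|=0
\end{equation}
on every bounded trajectory with $\varphi\in{\rm FE}$. For given $n$, $n_\theta$ and exosystem, $N^*$ denotes the largest value of this least order over all plants that meet Assumptions 1--3.

Under Assumption 3, estimates of $\theta$ and of the plant matrices are converted into each other by static mappings. So it makes no difference that \cite{source} estimates the latter.

\section{Main Result}

\subsection{Lower Bound}
Two plants, marked by one and two primes, define the polynomial
\begin{equation}\label{r}
r=a'b''-a''b'.
\end{equation}
Its coefficient at $s^{2n-1}$ is $b''_{n-1}-b'_{n-1}$, and $p(s)r(s)$ annihilates every record common to both plants. The next lemma shows that an observer has to remember common records, although they are not exciting. If it confuses two of them, one and the same future can complete them to exciting records of different plants.

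{\bf Lemma 1.} \emph{Let Assumptions 1--2 hold. Let signals $h_\omega$ be indexed by the unit sphere $S^{\nu-1}\subset\R^\nu$. Suppose that the sphere is covered by finitely many closed sets $S_j$, with continuous mappings $\theta_{j,l}\colon S_j\to D_\theta$, $l=1,2,3$, such that:}

\emph{i) for $\omega\in S_j$ the signal $h_\omega$ is a record of all three plants $\theta_{j,l}(\omega)$, every $s^ih_\omega(t)$ is continuous in $(\omega,t)$, and $h_\omega$, $h_{-\omega}$ do not coincide on any half-line;}

\emph{ii) for any two plants $\theta_{j',l'}(\omega')$, $\theta_{j'',l''}(\omega'')$ with $l'\ne l''$, the degree of $r$ is $2n-1$, and the elements of $\ker p(s)r(s)$ are bounded by a common constant times the norm of their initial data.}

\emph{Then there are $M,\alpha,t_e$ with the following property. For every observer of order $N\le\nu-2$ there are two trajectories on which its estimates eventually coincide. They have parameters $\theta_{j',l'}(\omega)$, $\theta_{j'',l''}(-\omega)$ with $l'\ne l''$, and the initial states that generate $h_\omega$, $h_{-\omega}$. Both are bounded by $M$ and satisfy \eqref{fe}.}

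\emph{Appendix A contains the proof.}

It remains to find a large sphere. A common record has up to $2n-1$ exponential modes, and the amplitude of each gives one dimension. If the family offers two different gains at the exponent of a mode, the amplitudes of $(u,y)$ fill two crossing lines. A cross does not embed in a line, so this mode gives two dimensions. One scalar parameter is able to run through all combinations of such gains.

{\bf Theorem 1.} \emph{Let the exosystem meet Assumption 1, and let $1\le n_\theta\le n$, $0\le m\le2n-n_\theta$. There are constants $M,\alpha,t_e,\varepsilon>0$ and a plant that meets Assumptions 2--3, such that $D_\theta$ is a cube, $A,B$ are polynomial in $\theta$ (affine if $m=0$), $G=Dh_\delta\T$ is constant, $\theta$ is a subvector of $\eta(\theta)$, and the following holds. For every observer of order}
\begin{equation}\label{lb}
N<2(n+n_\delta+n_\theta)+m-4
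\end{equation}
\emph{there is a trajectory, bounded by $M$ and satisfying \eqref{fe}, on which $\limsup_{t\to\infty}\|\hat\theta-\theta\|\ge\varepsilon$. If the exosystem has a solution that does not tend to zero, there is also such a trajectory with $\limsup_{t\to\infty}|\hat\delta-\delta|\ge\varepsilon$. In particular,}
\[
N^*\ge4n+2n_\delta+n_\theta-4 .
\]

\emph{Appendix B contains the proof.}

The constants do not depend on the observer. The bound therefore also covers designs that know the excitation level and leave a small residual error, for example by neglecting filter transients as in \cite{source}. In continuous time the records used in the proof are not analytic after $t_r$. By \eqref{io} and \eqref{cop} they violate \eqref{rel} with any nonzero polynomial in place of $p$, so they also excite the regressor of \cite{source}.

\subsection{Observers of Small Order}
Consider discrete time first. Let $H=\col\{h(0),\dots,h(t-1)\}\in\R^{2t}$. The $\max\{t-n_e,0\}$ regression equations available at time $t$ are written as $q_t(H)=\Phi_t(H)\eta(\theta)$, where $\Phi_t$ has rows $\varphi\T(0),\varphi\T(1),\dots$

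Let $\Sigma$ consist of the pairs $(\theta,\tilde\eta)$, $\theta\in D_\theta$, in which $\tilde\eta$ is the unit vector along a secant $\eta(\theta')-\eta(\theta)$, $\theta'\in D_\theta\setminus\{\theta\}$, or along a tangent $\nabla\eta(\theta)e$, $\|e\|=1$. By Assumption 3, $\Sigma$ is compact. Hence
\begin{equation}\label{amb}
\begin{gathered}
{\cal U}_t=\bigcup\nolimits_{(\theta,\tilde\eta)\in\Sigma}U_t(\theta,\tilde\eta),\\
U_t(\theta,\tilde\eta)=\{H\colon q_t=\Phi_t\eta(\theta),\ \Phi_t\tilde\eta=0\}
\end{gathered}
\end{equation}
is a closed cone. It contains every string $H$ that fits two different plants of the family.

{\bf Lemma 2.} \emph{Let Assumptions 1--3 hold in discrete time, and let $N_0=4n+2n_\delta+4n_\theta-1$. There are matrices $\Pi_t\in\R^{N_0\times2}$ with entries of modulus at most $2^{-t-2}$ such that, for every $t$, $P_t=[\Pi_0\ \cdots\ \Pi_{t-1}]$ is injective on ${\cal U}_t$.}

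\emph{Appendix C contains the proof.}

The observer stores $P_tH$ while $H\in{\cal U}_t$, and so loses no information. At the step when $H$ leaves the cone, $\theta$ becomes known. It is then stored with a weight $\rho$ that vanishes on the cone, which preserves continuity. After that, the registers which held $P_tH$ are turned into a delay line. With zero initial conditions, the equations are
\begin{equation}\label{dobs}
\begin{aligned}
sE&=E+\Pi_th+{\rm sat}_{t\rho}\bigl(Z(E,h)-E-\Pi_th\bigr),\\
s\rho&=\max\bigl\{\rho,\ {\rm dist}\bigl((E,h),{\cal C}_t\bigr)\bigr\},\\
s\zeta&=F_t(E,\rho,\zeta,h).
\end{aligned}
\end{equation}
Here $E\in\R^{N_0}$, $\rho\in\R$, $\zeta\in\R^{n_\theta}$, ${\rm sat}_c$ clips each entry to $[-|c|,|c|]$, and
\begin{gather*}
Z(E,h)=\col\{h,E_1,\dots,E_{N_0-2}\},\\
{\cal C}_t=\{(P_tH,h)\colon (H,h)\in{\cal U}_{t+1}\}.
\end{gather*}
By observability, $x_e(t)=W(\theta)\col\{h(t-1),\dots,h(t-n_e)\}$ with a continuous matrix $W$. Extend $W$ continuously to $\R^{n_\theta}$ and put
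\begin{equation}\label{dout}
\hat\theta=\frac{\zeta}{\max\{\rho,\frac1{t+1}\}},\quad
\hat x_e=W(\hat\theta)\col\{E_1,\dots,E_{2n_e}\}.
\end{equation}

{\bf Theorem 2.} \emph{Let Assumptions 1--3 hold in discrete time. There are continuous mappings $F_t$ such that the state of \eqref{dobs} is bounded on every bounded trajectory. If also $\varphi\in{\rm FE}$, the estimates \eqref{dout} are exact after finitely many steps. Consequently, in discrete time and for $1\le n_\theta\le n$,}
\begin{equation}\label{both}
n_\theta-4\le N^*-(4n+2n_\delta)\le5n_\theta .
\end{equation}

\emph{Appendix D contains the proof.}

The plant of Theorem 1 interpolates $3\cdot2^m$ prescribed sets of coefficients, and we give no bound on its degree. Some growth of the degree is unavoidable. If $\eta$ is a polynomial of degree $d$, a discrete-time observer can store the last $n_e$ samples and the coefficients of the polynomial
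\[
\vartheta\mapsto\sum\nolimits_i2^{-i}\bigl(s^np(s)y(i)-\varphi\T(i)\eta(\vartheta)\bigr)^2,
\]
whose only zero in $D_\theta$ after excitation is $\theta$. This takes $2n_e+\binom{n_\theta+2d}{n_\theta}$ states. For one parameter in discrete time, the worst-case order thus lies
\begin{itemize}
\item between $2n+2n_\delta-2$ and $2n+2n_\delta+3$ if $\eta$ is affine;
\item between $4n+2n_\delta-3$ and $4n+2n_\delta+5$ in general.
\end{itemize}

The proof of Theorem 2 uses a first step at which the record leaves ${\cal U}_t$, and we have not carried it over to differential equations. An order linear in $n$ can still be obtained there by combining two known ideas: initial conditions as parameters \cite{gpebo,katiyar}, and the shift structure of the Gram matrix used in fast linear prediction \cite{morf}.

{\bf Proposition 1.} \emph{Under Assumptions 1--3 in continuous time, there is an observer of order $8n+2n_\delta$ whose state is bounded on bounded trajectories and whose estimates are exact after a finite time if $\varphi\in{\rm FE}$.}

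\emph{Appendix E contains the proof.}

\section{Example}
Lemma 1 also applies to the continuous-time plant simulated in \cite{source}. It has $n=n_\theta=3$, $p=s^2+0.01s+10$ and
\[
a=s^3+\theta_2(\theta_1+\theta_2+\theta_3)s,\quad b=\theta_3s^2+\theta_2\theta_3(\theta_1+\theta_2).
\]
Let $D_\theta$ be a small ball around $(1,1,1)$. There $(a_1,b_0,b_2)$ are coordinates, equal to $(3,2,1)$ at the center. Assumption 2 holds, since $a,b$ are coprime and the numerator from $\delta$ to $y$ is the nonzero constant $\theta_1\theta_2^2\theta_3$. Consider
\[
u=\dot f_1+\dot f_2+u_\delta,\quad y=y_0+g_1f_1+g_2f_2+y_\delta,
\]
where $f_i$ is a sinusoid of frequency $\mu_i$, $y_0$ is constant and $u_\delta,y_\delta\in\ker p(s)$. This signal satisfies \eqref{io} if
\[
g_i(a_1-\mu_i^2)=b_0-b_2\mu_i^2,\quad i=1,2.
\]
Near $\mu=(1,2)$, $g=(1/2,2)$ these equations determine $(a_1,b_0)$ for each $b_2$. Three values of $b_2$ close to $1$ give the three plants of Lemma 1.

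The signal has 13 free parameters: four for each sinusoid with its gain, one for $y_0$, and four for $(u_\delta,y_\delta)$. Let them range over a small sphere whose center has the above $\mu,g$ and $f_1,f_2\ne0$. Then condition \emph{i}) holds. Each $r$ is odd and close to a nonzero multiple of $s(s^2+1)(s^2+4)$. Its roots are therefore imaginary and uniformly separated, which gives condition \emph{ii}).

So every observer that achieves \eqref{goal} for this plant has at least 12 states, although $(x_e,\theta)$ has dimension 8. Proposition 1 gives 28 states. The equations of \cite{source} contain 86, with the symmetric extension matrix stored once.

\section{Conclusion}
Under finite excitation, a small number of physical parameters does not guarantee an observer with fewer than about $4n+2n_\delta$ states. In discrete time this many suffice, up to $O(n_\theta)$, under Assumptions 1--3. In continuous time the quadratic order of \cite{source} can be made linear, and in both cases each exosystem state costs two observer states in the bounds.

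Three questions remain open: (\emph{i}) the coefficient of $n$ in continuous time, which lies between 4 and 8; (\emph{ii}) the coefficient of $n_\theta$ in \eqref{both}; (\emph{iii}) the least degree for which Theorem 1 holds. Theorem 2 is an existence result. It gives no bound on the cost of evaluating $F_t$ or on the sensitivity to noise.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Lemma 1}
Put $T=t_r+4n_e$. By \emph{i}) and \emph{ii}), $h_\omega$ is bounded and is annihilated by a polynomial $pr$ of degree $2n-1+n_\delta$. This gives the following uniqueness property.

(U) \emph{A signal that equals $h_\omega$ on $[0,T)$, and is annihilated from $t_r$ on by a nonzero polynomial of degree at most $2n-1+n_\delta$, equals $h_\omega$.}

Indeed, the difference satisfies a linear equation of order below $4n_e$ and vanishes on $[t_r,T)$.

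\emph{Step 1: a common future.} Let ${\cal K}$ be the compact set of triples $(\omega,j',j'')$ with $\omega\in S_{j'}$, $-\omega\in S_{j''}$ and $y_\omega(T)=y_{-\omega}(T)$. Take such a triple and $l'\ne l''$. Run the plant $\theta_{j',l'}(\omega)$ along $h_\omega$ and the plant $\theta_{j'',l''}(-\omega)$ along $h_{-\omega}$ on $[0,T)$. From $T$ on, apply to both the input
\begin{equation}\label{fb}
u=\frac{C_e\T A_e''x_e''-C_e\T A_e'x_e'}{b'_{n-1}-b''_{n-1}} .
\end{equation}
Since $C_e\T B_e=b_{n-1}$, we get $sy'=sy''$. Together with $y'(T)=y''(T)$, this shows that the two records $h'$, $h''$ coincide for $t\ge T$.

On that half-line they are annihilated by $pr$, with initial data continuous on ${\cal K}$. By \emph{ii}) and observability, both trajectories are bounded by a constant $M$ independent of all choices.

\emph{Step 2: excitation.} Suppose $h'$ is not exciting. By \eqref{io}, \eqref{rel} and \eqref{cop}, it is annihilated from $t_r$ on by $p(a'\tilde b-\tilde ab')\ne0$. So $h'=h_\omega$ by (U). Then $h''$ is the signal $h^*$ that equals $h_{-\omega}$ before $T$ and $h_\omega$ from $T$ on. This signal does not depend on $l',l''$.

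It is a record of $\theta_{j'',l''}(-\omega)$ for at most one $l''$. Otherwise some $pr$ would annihilate it, and (U) would give $h^*=h_{-\omega}$, contrary to \emph{i}). Hence $h'$ is exciting unless $l''$ takes one exceptional value. By symmetry, $h''$ is exciting unless $l'$ takes one exceptional value. As three values are available, some choice $l'\ne l''$ makes both records exciting.

The matrices in \eqref{fe} depend continuously on $\omega$. So the same $l',l''$ and some fixed $t_e,\alpha$ serve a neighborhood of the triple in ${\cal K}$. A finite subcover gives common $t_e$ and $\alpha$.

\emph{Step 3: a collision.} Let $z_\omega(T)$ be the state of \eqref{obs} driven by $h_\omega$. The mapping $\omega\mapsto(z_\omega(T),y_\omega(T))\in\R^{N+1}$ is continuous. The Borsuk--Ulam theorem \cite{matousek} states that a continuous mapping $S^{\nu-1}\to\R^{\nu-1}$ takes equal values at some pair $\pm\omega$. Since $N+1\le\nu-1$, we obtain a triple in ${\cal K}$ with $z_\omega(T)=z_{-\omega}(T)$. On the two trajectories from Step 2, the observer has the same state at $T$ and the same inputs from $T$ on. Its estimates therefore coincide for $t\ge T$.

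\subsection{Proof of Theorem 1}
\emph{Step 1: interpolation.} Let $k=2n-1$. Fix a coprime pair $a^\circ,b^\circ$ with coefficient vector $\eta^\circ$. Choose distinct $\lambda_1,\dots,\lambda_k$ that are not roots of $pa^\circ$, in $(-\infty,0)$ for continuous time and in $(0,1)$ for discrete time. Write ${\rm e}_\lambda(t)$ for $e^{\lambda t}$ or $\lambda^t$, respectively. Put $g_i^\circ=b^\circ(\lambda_i)/a^\circ(\lambda_i)$ and $\pi(s)=\prod_i(s-\lambda_i)$. Consider the linear equations for $\eta$
\begin{equation}\label{int}
a(\mu_i)g_i=b(\mu_i),\ \ i=1,\dots,k,\qquad b_{n-1}=\tau .
\end{equation}

They are nonsingular at $(\mu,g)=(\lambda,g^\circ)$. Indeed, for a solution $\tilde a,\tilde b$ of the homogeneous system, $a^\circ\tilde b-\tilde ab^\circ$ has degree at most $k-1$ and has $k$ roots. So $\tilde a=\tilde b=0$ by \eqref{cop}. Let $\Psi(\mu,g,\tau)$ be the solution of \eqref{int}, which is continuous for $(\mu,g)$ near $(\lambda,g^\circ)$. For the plants $\Psi(\lambda,g^\circ,\tau')$ and $\Psi(\lambda,g^\circ,\tau'')$, comparison of roots and leading coefficients gives
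\begin{equation}\label{rpi}
r=(\tau''-\tau')\pi .
\end{equation}

\emph{Step 2: the plant.} Split $\{1,\dots,k\}$ into $I_1,I_2,I_3$ with $|I_1|=n_\theta-1$ and $|I_2|=m$. Let $\sigma>0$ be small. For $j\in\{0,1\}^{I_2}$, extended by $j_i=0$ on $I_3$, put
\[
X_j=\{\eta\colon a(\lambda_i)(g_i^\circ+\sigma j_i)=b(\lambda_i),\ i\notin I_1\}.
\]
The $2n-n_\theta$ equations of $X_0$ and the functional $b_{n-1}$ are independent. Hence some $n_\theta$ entries ${\cal L}\eta$ of $\eta$, the first being $b_{n-1}$, are coordinates on $X_0$, and for small $\sigma$ on every $X_j$. Thus $X_j$ is the image of an affine mapping $Q_j$ with ${\cal L}Q_j(\theta)=\theta$, and $Q_j\to Q_0$ as $\sigma\to0$.

Independently of $\sigma$, fix a cube $D_\theta$ centered at ${\cal L}\eta^\circ$ on which $Q_0$ gives coprime pairs. Fix also distinct $\tau_1,\tau_2,\tau_3$ such that each ${\cal L}\Psi(\lambda,g^\circ,\tau_l)$ is interior to $D_\theta$. Then choose pairwise distinct numbers $\tau_{j,l}$ with $|\tau_{j,l}-\tau_l|<\sigma$.

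There is an affine mapping $Q^\tau$, with coefficients polynomial in $\tau$, such that $Q^{\tau_{j,l}}=Q_j$, ${\cal L}Q^\tau(\theta)=\theta$, and $Q^\tau-Q_0=O(\sigma)$ on the first edge of the cube. To obtain it, interpolate the $Q_j$ piecewise linearly, approximate closely by polynomials, and remove the small errors at the nodes with a Lagrange polynomial. The rows selected by ${\cal L}$ are kept unchanged. For $m=0$ take $Q^\tau=Q_0$.

Set $\eta(\theta)=Q^{\theta_1}(\theta)$ and realize it in observer canonical form with $D=\col\{0,\dots,0,1\}$, so that
\begin{equation}\label{del}
a(s)y-b(s)u=\delta .
\end{equation}
If $u=y=0$, then $\delta=0$, hence $x_\delta=0$ and $x=0$. So $(C_e\T,A_e)$ is observable. Coprimeness persists for small $\sigma$, and ${\cal L}\eta(\theta)=\theta$ gives Assumption 3.

\emph{Step 3: the sphere.} Split $\omega$ into blocks $\omega_i$ of sizes $3,2,1$ for $i\in I_1,I_2,I_3$, and a block $\omega_\delta$ of size $2n_\delta$. The total dimension is
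\[
\nu=2(n+n_\delta+n_\theta)+m-3 .
\]
For $\xi\in\R^2$, with $(\cdot)_+$ the positive part, put
\[
c_0(\xi)=(\xi_1-|\xi_2|)_+,\quad c_1(\xi)=\xi_2(|\xi_2|-\xi_1)_+ .
\]
Then $c_0c_1=0$, and the pair $(c_0,c_1)$ separates $\xi$ from $-\xi$ for $\xi\ne0$. Indeed, if $\xi_2\ne0$, one of $c_1(\pm\xi)$ is nonnegative, the other is nonpositive, and they are not both zero. If $\xi_2=0$, exactly one of $c_0(\pm\xi)$ is positive.

Let $h_\omega$ be the sum of the terms
\[
\begin{array}{ll}
(2+\omega_{i1})\col\{1,g_i^\circ+\sigma\omega_{i2}\}\,{\rm e}_{\lambda_i+\sigma\omega_{i3}},&i\in I_1,\\[2pt]
\sum_{e=0}^1c_e(\omega_i)\col\{1,g_i^\circ+\sigma e\}\,{\rm e}_{\lambda_i},&i\in I_2,\\[2pt]
\omega_i\col\{1,g_i^\circ\}\,{\rm e}_{\lambda_i},&i\in I_3,\\[2pt]
\col\{a^\circ(s)\beta,\,b^\circ(s)\beta\}+\sigma J\omega_\delta .&
\end{array}
\]
Here $J$ is a linear isomorphism onto $(\ker p(s))^2$. The signal $\beta\in\ker p(s)$ is chosen not to tend to zero if this is possible, and is zero otherwise.

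For small $\sigma$, exponents with different indices $i$ are distinct and are not roots of $p$. Distinct exponentials and a basis of $\ker p(s)$ are linearly independent on any half-line; in discrete time this uses $p(0)\ne0$. So $h_\omega=h_{-\omega}$ on a half-line would force every block of $\omega$ to vanish.

The closed sets $S_j=\{\omega\colon c_{1-j_i}(\omega_i)=0,\ i\in I_2\}$ cover the sphere. For $\omega\in S_j$ the $i$th term is a multiple of $\col\{1,g_i\}{\rm e}_{\mu_i}$, where $(\mu_i,g_i)=(\lambda_i,g_i^\circ+\sigma j_i)$ for $i\notin I_1$. Define
\[
\theta_{j,l}(\omega)={\cal L}\Psi(\mu,g,\tau_{j,l}).
\]
For small $\sigma$ this point lies in $D_\theta$. Its first entry is $\tau_{j,l}$ and $\Psi(\mu,g,\tau_{j,l})\in X_j$, so $\eta(\theta_{j,l}(\omega))=\Psi(\mu,g,\tau_{j,l})$. By \eqref{int}, $h_\omega$ satisfies \eqref{io} for this plant. This proves condition \emph{i}) of Lemma 1.

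By \eqref{rpi}, for $l'\ne l''$ the polynomials $r$ tend uniformly to $(\tau_{l''}-\tau_{l'})\pi$ as $\sigma\to0$. So they have degree $k$ and are uniformly exponentially stable. If $prf=0$, then $r(s)f$ lies in $\ker p(s)$, which consists of bounded signals by Assumption 1. Condition \emph{ii}) follows.

\emph{Step 4: the errors.} Inequality \eqref{lb} means $N\le\nu-2$, so Lemma 1 gives two trajectories with eventually equal estimates. Their values of $\theta_1$ differ by at least $\min_{l'\ne l''}|\tau_{l'}-\tau_{l''}|-2\sigma>0$. On one of them the upper limit of the error is at least half of this number.

By \eqref{del} and \eqref{rpi}, as $\sigma\to0$,
\[
\delta'-\delta''\to(\tau_{l''}-\tau_{l'})\pi(s)\beta
\]
uniformly in $t$, $\omega$ and the indices. Since $\pi$ and $p$ are coprime, $\pi(s)\beta$ tends to zero only if $\beta$ does. The same halving argument proves the claim for $\hat\delta$. Finally, $m=2n-n_\theta$ gives the bound on $N^*$.

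\subsection{Proof of Lemma 2}
It suffices to show, for each $t$, that almost every $P\in\R^{N_0\times2t}$ is injective on ${\cal U}_t$. Independent entries, uniformly distributed in the allowed intervals, then work for all $t$ with probability one. For $t<n_e$ the claim holds because $2t\le N_0$. Let $t\ge n_e$.

A linear dependence among the $2(t-n_e)$ equations of $U_t(\theta,\tilde\eta)$ gives polynomials $\gamma,\tilde\gamma$ with $\gamma a+\tilde\gamma\tilde a=0$ and $\gamma b+\tilde\gamma\tilde b=0$. By \eqref{cop} both vanish. Hence $\dim U_t=2n_e$.

Every $U_t$ contains the restrictions of $(\ker p(s))^2$. It also contains the string whose only nonzero entry is $u(t-1)$, since this entry occurs in no equation. These strings span a fixed space $V$ of dimension $2n_\delta+1$, and $\dim(U_t\cap V^\perp)=2n-1$.

The secant and tangent parts of $\Sigma$ are covered by $C^1$ images of manifolds of dimension at most $2n_\theta$. These manifolds can be taken so that \eqref{cop} holds on them, as it is an open condition. Over them the spaces $U_t\cap V^\perp$ form $C^1$ vector bundles. A difference of two points of ${\cal U}_t$ is the sum of a vector of $V$ and of vectors from two fibers. It is thus described by at most
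\[
4n_\theta+2(2n-1)+2n_\delta+1=N_0
\]
parameters and is linear in the three vectors. After these are normalized jointly, every nonzero difference is a multiple of some $\psi(\xi)\ne0$. Here $\psi$ is one of finitely many $C^1$ mappings, each defined on a manifold of dimension at most $N_0-1$.

The set $\{(\xi,P)\colon \psi(\xi)\ne0,\ P\psi(\xi)=0\}$ is a $C^1$ manifold of codimension $N_0$. Its dimension is therefore smaller than that of the space of matrices $P$, and its projection to that space has measure zero.

\subsection{Proof of Theorem 2}
Let $E^t(H)$, $\rho^t(H)$ be the states produced at time $t$ by the first two equations of \eqref{dobs}. They are continuous and positively homogeneous of degree one in $H$.

\emph{Step 1: detection.} We claim that $\rho^t(H)=0$ if and only if $H\in{\cal U}_t$, and that $E^t(H)=P_tH$ in this case. Note that $(H,h)\in{\cal U}_{t+1}$ implies $H\in{\cal U}_t$. By Lemma 2, the linear mapping $(H,h)\mapsto(P_tH,h)$ vanishes on the closed cone ${\cal U}_{t+1}$ only at zero. So its image ${\cal C}_t$ is closed.

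The claim is trivial for $t=0$. Assume it for $t$. If $(H,h)\in{\cal U}_{t+1}$, then \eqref{dobs} gives $\rho^{t+1}=0$ and $E^{t+1}=P_tH+\Pi_th$. Conversely, let $\rho^{t+1}=0$. Then $H\in{\cal U}_t$, and $P_tH=P_tH'$ for some $(H',h)\in{\cal U}_{t+1}$. Lemma 2 gives $H=H'$, which proves the claim.

\emph{Step 2: the mappings $F_t$.} Let ${\cal H}_t$ be the set of strings with $q_t=\Phi_t\eta(\theta)$ for some $\theta\in D_\theta$. It is a closed cone. On ${\cal H}_t\setminus{\cal U}_t$ this $\theta=\theta(H)$ is unique, and it is continuous in $H$ because $D_\theta$ is compact. Put $\zeta^t(H)=\rho^t(H)\theta(H)$ there, and $\zeta^t=0$ on ${\cal U}_t$. Since $\theta$ is bounded, Step 1 shows that $\zeta^t$ is continuous on ${\cal H}_t$.

Consider the mapping
\[
\Gamma(H,h)=\bigl(E^t(H),\rho^t(H),\zeta^t(H),h\bigr)
\]
on ${\cal H}_{t+1}$. It is continuous and positively homogeneous, and by Step 1 and Lemma 2 it vanishes only at zero. Hence it is proper. Its image is closed, and it is a quotient mapping onto that image.

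The function $\zeta^{t+1}$ is constant on each fiber of $\Gamma$. If $\rho^t=0$, the fiber is a single point by Step 1 and Lemma 2. If $\rho^t>0$, then $\zeta^{t+1}=\rho^{t+1}\zeta^t/\rho^t$, and $\rho^{t+1}$ is given by \eqref{dobs}. Thus $\zeta^{t+1}=F_t\circ\Gamma$ with $F_t$ continuous on a closed set. Extend $F_t$ to the whole space by the Tietze theorem. Then $\zeta=\rho\theta$ along every trajectory of the plant.

\emph{Step 3: convergence.} Let $\|h(t)\|_\infty\le M$ for all $t$. Each entry of $sE$ lies between the corresponding entries of $E+\Pi_th$ and $Z(E,h)$, and $\|\Pi_th\|_\infty\le2^{-t-1}M$. Hence $\|E\|_\infty\le2M$. Since $0\in{\cal C}_t$, the states $\rho$ and $\zeta$ are bounded too.

If $\varphi\in{\rm FE}$, then $\Phi_t$ has full column rank for some $t$, so $H\notin{\cal U}_t$. From then on $\rho$ is positive and nondecreasing. Once $t\rho\ge\max\{1,5M\}$, we have $\hat\theta=\theta$ and $sE=Z(E,h)$. After $n_e$ further steps, $\hat x_e=x_e$. The order is $N_0+1+n_\theta=4n+2n_\delta+5n_\theta$, and Theorem 1 gives the left inequality of \eqref{both}.

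\subsection{Proof of Proposition 1}
Put $\langle f,g\rangle=\int_0^te^{-\tau}f(\tau)g(\tau)\,d\tau$. The observer consists of the $2n$ filter states $v^{(i)},w^{(i)}$, the $4n$ integrals
\begin{gather*}
\langle v^{(i)},v^{(i)}\rangle,\quad\langle w^{(i)},w^{(i)}\rangle,\\
\langle v,w^{(i)}\rangle,\quad\langle v^{(i+1)},w^{(n-1)}\rangle,
\end{gather*}
where $0\le i<n$, and the $2n_e$ integrals $\langle v,\chi\rangle$, $\langle w,\chi\rangle$. These $8n+2n_\delta$ states are bounded on bounded trajectories.

If $f(0)=0$, integration by parts gives
\begin{equation}\label{parts}
\langle\dot f,g\rangle+\langle f,\dot g\rangle=e^{-t}f(t)g(t)+\langle f,g\rangle .
\end{equation}
With $f=g=v^{(i)}$ this determines $\langle v^{(i+1)},v^{(i)}\rangle$. With $f=v^{(i)}$, $g=v^{(j)}$, $j<i<n$, it determines $\langle v^{(i+1)},v^{(j)}\rangle$ by induction on $i-j$. The same applies to $w$. The array $\langle v^{(i)},w^{(j)}\rangle$, $i\le n$, $j<n$, is filled row by row from its stored first row and last column. Since $\dot\chi$ is a known linear function of $\chi$, \eqref{parts} also yields $\langle v^{(i)},\chi\rangle$ and $\langle w^{(i)},\chi\rangle$. The matrix $\langle\chi,\chi\T\rangle$ is a known function of time.

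So $\Phi=\langle\varphi,\varphi\T\rangle$ and $q=\langle\varphi,v^{(n)}\rangle=\Phi\,\col\{\eta,c\}$ are functions of $t$ and the observer state. If $\varphi\in{\rm FE}$, then $\det\Phi$ is positive and nondecreasing for $t\ge t_e$. Hence
\[
\col\{\hat\eta,\hat c\}=\frac{{\rm adj}\{\Phi\}\,q}{\max\{\det\Phi,\,e^{-t}\}}
\]
is exact after a finite time. A continuous extension of $\eta^{-1}$ gives $\hat\theta$.

To recover the state, choose $K(\theta)$ so that $A_K=A-KC\T$ has characteristic polynomial $\Lambda$, and write ${\rm adj}(sI-A_K)=\sum_{i<n}R_is^i$. Then $\sum_iC\T R_iKs^i=\Lambda-a$ and $\sum_iC\T R_iBs^i=b$. Therefore $\xi=x-\sum_iR_i(Kv^{(i)}+Bw^{(i)})$ satisfies
\[
\dot\xi=A_K\xi+Gx_\delta,\quad C\T\xi=a(s)v-b(s)w=\chi\T c .
\]
The autonomous system with state $(\xi,x_\delta)$ differs from $(C_e\T,A_e)$ by an output injection, so it is observable. Its state is a linear function of the derivatives of $\chi\T c$ of orders below $n_e$. Thus $x_e$ is a continuous function of $t,\theta,c$ and the filter states. Extend it continuously in $\theta$ and substitute $\hat\theta,\hat c$ to obtain $\hat x_e$.

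\begin{thebibliography}{00}
\bibitem{carroll} R. Carroll and D. Lindorff, ``An adaptive observer for single-input single-output linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 18, pp. 428--435, 1973.
\bibitem{luders} G. L\"uders and K. S. Narendra, ``A new canonical form for an adaptive observer,'' \emph{IEEE Trans. Autom. Control}, vol. 19, pp. 117--119, 1974.
\bibitem{kreis} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 22, pp. 2--8, 1977.
\bibitem{afri} C. Afri, V. Andrieu, L. Bako, and P. Dufour, ``State and parameter estimation: a nonlinear Luenberger observer approach,'' arXiv:1511.07687, 2015.
\bibitem{gpebo} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, ``Generalized parameter estimation-based observers: application to power systems and chemical-biological reactors,'' \emph{Automatica}, vol. 129, 109635, 2021.
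\bibitem{katiyar} A. Katiyar, S. Basu Roy, and S. Bhasin, ``Initial-excitation-based robust adaptive observer for MIMO LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 2536--2543, 2023.
\bibitem{source} A. Glushchenko and K. Lastochkin, ``Extended adaptive observer for linear systems with overparametrization,'' arXiv:2301.06169, 2023.
\bibitem{gl2} A. Glushchenko and K. Lastochkin, ``Parameter estimation-based extended observer for linear systems with polynomial overparameterization,'' arXiv:2302.13705, 2023.
\bibitem{gl3} A. Glushchenko and K. Lastochkin, ``Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations,'' arXiv:2308.10289, 2023.
\bibitem{morse} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part 1: Exact matching,'' \emph{IEEE Trans. Autom. Control}, vol. 41, pp. 1413--1431, 1996.
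\bibitem{alvarez} R. Jenkinson Alvarez, ``Prediction is not a sufficient memory state,'' arXiv:2610.13881, 2026.
\bibitem{matousek} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{sauer} T. Sauer, J. A. Yorke, and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, pp. 579--616, 1991.
\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.
\bibitem{morf} M. Morf, B. Dickinson, T. Kailath, and A. Vieira, ``Efficient solution of covariance equations for linear prediction,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 25, pp. 429--433, 1977.
\end{thebibliography}

\end{document}
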